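# Routing Entropy and Intrinsic Dimension in Deep Mixture-of-Experts Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for Mixture-of-Experts (MoE) Transformers have been stated in terms of the dimension $d$ of a data manifold and a count of routing patterns. We ask whether $d$ is visible from inside the network. We answer this for randomly initialized top-$k$ MoE Transformers of finite width $d_{\rm emb}$, with $L$ blocks, $\ell$ tokens and $M$ experts. The routing pattern records $d$ exactly: its entropy is $d\log\big(L\ell k\sqrt{\log(eM/k)}\big)+O(1)$, against the worst-case bound $L\ell k\log(eM/k)$. The hidden states conceal $d$. Under the usual residual scaling $L^{-1/2}$, two middle-layer states lie within distance $r$ with probability at most $L^{-d}+r^{d_{\rm emb}-1}$ up to logarithms, and this bound is attained. As a result, an averaged Levina–Bickel estimate on samples polynomially smaller than $L^d$ is asymptotically at least $d_{\rm emb}-1$. With a dense gate, the same estimate converges to $d$.

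## 1 Introduction

Zoubeirou a Mayaki (2026) describes the scaling of MoE Transformers through two quantities. The first is the intrinsic dimension $d$ of the data, which sets exponents such as $2\beta/d$ for $C^\beta$ targets. The second is the routing term $R_{\rm route}=L\ell k\log(eM/k)$, which bounds the logarithm of the number of ways to choose experts in every block for every token.

Neither quantity is measured inside an MoE. The routing term counts all patterns, whether or not any input produces them. The dimension is estimated by applying the Levina–Bickel estimator to the middle layers of a *dense* model. That paper cautions that the count is probably loose and that the estimate depends on the representation.

This suggests a question: **which intrinsic dimension does an MoE itself see?** Once the routing pattern is fixed, the network is Lipschitz. It therefore cuts the manifold into finitely many cells and maps each to a set of dimension at most $d$. This argument says nothing about how many cells carry the data or where they are sent, and those two things determine what a finite sample shows. We settle both at random initialization.

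Our contributions are the following.

- **Sharp routing entropy.** Put $\nu=L\ell k\sqrt{\log(eM/k)}$. A typical routing cell has mass of order $\nu^{-d}$, and the pattern has entropy $d\log\nu+O(1)$. The error is uniform in $L,\ell,k,M$ when $k\le M/2$ and $\nu$ is polynomial in $L$.
- **A dimension law for hidden states.** On a range of scales that widens with depth, the hidden states have correlation dimension between $d_{\rm emb}-1$ and $d_{\rm emb}$, regardless of $d$. For a single token it is $d_{\rm emb}-1$, and we determine the correlation integral at every scale up to logarithms.
- **Consequences for measurement and design.** Nearest-neighbor estimation reports the width of the network in place of $d$. A residual multiplier $L^{-a}$ preserves $d$ at all scales exactly when $a\ge1$, whereas $a\ge1/2$ suffices for a dense gate.

## 2 Related Work

**Intrinsic dimension and scaling laws.** Sharma and Kaplan (2022) and Havrilla and Liao (2024) relate scaling exponents to a dimension estimated from hidden representations, as measured earlier by Ansuini et al. (2019). Zoubeirou a Mayaki (2026) carries this program to MoE Transformers. We take the architecture, the notion of a routing pattern and the middle-layer protocol from that paper, but use none of its theorems. Our measures of dimension are those of Grassberger and Procaccia (1983) and Levina and Bickel (2004).

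**Counting patterns.** The closest precedent for our first theorem is due to Hanin and Rolnick (2019). They bound the expected number of activation regions of a random ReLU network by a power of the number of neurons, with the input dimension as exponent. Su et al. (2026) count the regions available to top-$k$ layers, including on manifolds. Gu et al. (2026) estimate the entropy of expert paths informally, and Nuriyev and Kulp (2026) measure layerwise routing entropies. Our estimate is two-sided and allows discontinuous layers coupled through attention.

**Discontinuous random networks.** Smooth residual networks with multiplier $L^{-1/2}$ have diffusion limits (Peluchetti and Favaro, 2020; Marion et al., 2022). Discontinuous layers are known to amplify small perturbations (Blumenfeld et al., 2019; Jonasson et al., 2023), and we do not claim that mechanism as new. Tran Huu et al. (2026) study the discontinuities of one top-$k$ layer. The closest work to our second theorem is that of Di Lillo et al. (2025), who find fractal graphs and level sets for infinitely wide Heaviside networks. Our networks have finite width and are piecewise Lipschitz, so the change of dimension occurs between explicit cutoffs.

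**Rough flows.** The idea of treating the separation of two particles as a diffusion that slows down near zero comes from the Kraichnan model of turbulent transport (Gawędzki and Vergassola, 2000; Le Jan and Raimond, 2002). We use it directly at finite depth.

## 3 MoE Model and Dimension Theory

Write $p=d_{\rm emb}$ and $u(h)=(h,1)/\sqrt{1+|h|^2}$ for $h\in\mathbb R^p$. This is a form of RMS normalization whose last coordinate supplies biases. For $z\in\mathbb R^M$, let $\mathrm{Top}(z)$ be the set of indices of the $k$ largest entries.

**Definition 3.1 (Random MoE Transformer).** An input $x$ is embedded as tokens $h_{t,0}(x)\in\mathbb R^p$, $1\le t\le\ell$. For sublayers $i=1,\dots,2L$,
$$h_{t,i}=h_{t,i-1}+\eta\,V_i\,\phi_{t,i},$$
where $V_i$ has independent $N(0,1)$ entries. With $u_t=u(h_{t,i-1})$, the features are as follows.

1. **Attention** ($i=2j-1$). The vector $\phi_{t,i}$ concatenates $\sum_s\alpha_{ts}W_Vu_s$ over heads, where $\alpha_{ts}\propto\exp\langle W_Qu_t,W_Ku_s\rangle$. The index $s$ runs over all tokens, or over $s\le t$.
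2. **MoE** ($i=2j$). The logits are $z=W_ju_t\in\mathbb R^M$, where $W_j$ has independent $N(0,1)$ entries. The gate $g$ is the softmax of $z$ restricted to $\mathrm{Top}(z)$, and $\phi_{t,i}=(g_m\,e_{j,m}(u_t))_{m\le M}$.

Here $e_{j,m}$ is the hidden part of expert $m$, and its output layer is the corresponding block of $V_i$. The $V_i$, the $W_j$, the $e_{j,m}$ and the attention parameters of each block are mutually independent, and independent of the data. The *routing pattern* $\pi(x)$ lists the sets $\mathrm{Top}(z)$ for all blocks and tokens.

**Assumption 3.2.** The following hold for some $A\ge1$.

(a) The data law $Q$ is supported on a compact $d$-manifold $\mathcal M$ of diameter at most $1$, and $A^{-1}r^d\le Q(B(x,r))\le Ar^d$ for $x\in\mathcal M$ and $r\le1$.

(b) We have $p\ge2d+2$. Each map $x\mapsto h_{t,0}(x)$ is $A$-bi-Lipschitz and bounded by $A$. The tokens are spread out: $\ell^{-2}\sum_{t\ne t'}|h_{t,0}(x)-h_{t',0}(x)|^{-1}\le A$.

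(c) The number of heads and the operator norms of $W_Q,W_K,W_V$ are at most $A$. On the unit sphere, each $e_{j,m}$ is $A$-Lipschitz and bounded by $A$, and $\mathbb P(|e_{j,m}(u)|\ge1/A)\ge1/A$ for every $u$.

(d) We have $L\ge100$ and $0<\eta\le L^{-1/2}$.

Condition (b) holds for $h_{t,0}=\mathrm{PE}_t+E(x)$, with $E$ an embedding and positional encodings on a regular grid in the unit ball. The conditions on the experts hold for ReLU MLPs with independent weights and biases uniform on $[-\kappa,\kappa]$. Taking $\eta$ of order $L^{-1/2}$ is the depth scaling of GPT-2 (Radford et al., 2019).

### 3.1 Entropy of the Routing Pattern

For fixed weights, let $q(x)=Q\{x':\pi(x')=\pi(x)\}$ be the mass of the routing cell of $x$. The entropy of the pattern is $\mathrm{Ent}(\pi)=\int\log(1/q)\,dQ$. Put
$$\tau=k\sqrt{\log(eM/k)},\qquad \nu=L\ell\tau .$$

**Theorem 3.3 (Routing entropy).** Suppose $k\le M/2$ and $\nu\le L^A$. There are $C,c>0$ depending only on $(A,d,p)$ such that, for every $x\in\mathcal M$ and $\lambda\ge1$,
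$$\mathbb P\big(\lambda^{-1}\nu^{-d}\le q(x)\le\lambda\,\nu^{-d}\big)\ge1-C\lambda^{-c}.$$
Consequently,
$$\mathbb E\,\big|\mathrm{Ent}(\pi)-d\log\nu\big|\le C .$$

**Remark 3.4.** On average, at most $\lambda\nu^d$ patterns carry all but $C\lambda^{-c}$ of the data. Since $\nu\le R_{\rm route}$, the effective number of patterns is polynomial in $R_{\rm route}$, whereas the union bound counts $\exp(R_{\rm route})$. This describes a single network and is not a uniform generalization bound. For those, see Ghosh et al. (2026).

*Proof sketch.* The gap between the $k$-th and $(k+1)$-th logits has density of order $\tau$ at zero. Two inputs at distance $\delta$ thus have $L\ell$ chances of order $\tau\delta$ to be routed differently. A second-moment argument shows that these chances add up across tokens. See Appendix B.

### 3.2 Correlation Dimension of Hidden States

Fix a token $t$ and let $J=\{j:0.4L<j\le0.6L\}$ be the middle blocks. For independent $X,X'\sim Q$, define
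$$\Gamma(r)=\frac1{|J|}\sum_{j\in J}\mathbb P\big(|h_{t,2j-1}(X)-h_{t,2j-1}(X')|\le r\big),$$
where the probability is over data and weights. This is the correlation integral of the states that the experts receive. Its log-log slope is the correlation dimension at scale $r$. Put
$$\rho=\eta^2L\le1,\qquad \Phi(r)=L^{-d}+\rho^d\,(r/\rho)^{p-1}.$$

**Theorem 3.5 (Dimension law).** The following hold with constants depending only on $(A,d,p,\ell,k,M)$.

(i) $\Gamma(r)\asymp r^d$ for $r\le1/L$ and for $\rho\le r\le1$. If $k=M$, this holds for all $r\le1$.

(ii) If $k<M$ and $1/L\le r\le\rho$, then
$$c\,\big(L^{-d}+\rho^d(r/\rho)^p\big)\le\Gamma(r)\le C\log^{2p}(2/r)\,\Phi(r).$$

(iii) If in addition $\ell=1$, then $\Gamma(r)\ge c\log^{-2p}(2/r)\,\Phi(r)$ in the same range.

**Remark 3.6.** Part (iii) also covers networks without attention and the first token of a causal network, since those tokens evolve on their own.

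*Proof sketch.* The difference $\Delta$ of two hidden states has isotropic Gaussian increments, so it behaves like a Brownian motion run at a random speed. Lipschitz layers give a speed of order $|\Delta|^2$, while changes of routing give a speed of order $|\Delta|$. At this larger speed, a pair that starts farther apart than $1/L$ reaches distance about $\rho$ in a fraction of the depth. Afterwards its occupation density near zero is proportional to $1/|\Delta|$, whose integral over a ball of radius $r$ has order $r^{p-1}$. See Appendix C.

**Scope.** Both theorems concern random weights. Their probability upper bounds transfer, with an extra factor $B$, to any law of the weights whose density relative to initialization is at most $B$. In particular, the entropy formula and the upper bound in (ii) hold for the Gibbs posterior of a bounded loss on a fixed training set.

## 4 Consequences for Scaling

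### 4.1 The Residual Multiplier

For $\eta=L^{-1/2}$, $\ell=1$ and $k<M$, Theorem 3.5 gives three regimes, up to logarithms.

| Scale | $\Gamma(r)$ | Dimension |
|---|---|---|
| $r\le1/L$ | $r^d$ | $d$ |
| $1/L\le r\le L^{-d/(p-1)}$ | $L^{-d}$ | $0$ |
| $L^{-d/(p-1)}\le r\le1$ | $r^{p-1}$ | $p-1$ |

Informally, the manifold is cut into about $L^d$ flakes of diameter $1/L$, which are scattered through the embedding space.

**Corollary 4.1.** Let $\eta=L^{-a}$ with $a\ge1/2$, and let $k<M$. Then $\Gamma(r)\asymp r^d$ uniformly in $L$ and $r\le1$ if and only if $a\ge1$.

*Proof.* If $a\ge1$, then $\rho\le1/L$ and part (i) covers every $r$. If $a<1$, take $r=\eta$. Since $(\eta/\rho)^2=1/(\rho L)\le1$ and $p-1\ge2d$,
$$\rho^d(\eta/\rho)^{p-1}\le L^{-d}.\tag{1}$$
Part (ii) gives $\Gamma(\eta)\le CL^{-d}\log^{2p}L=o(\eta^d)$. ∎

### 4.2 The Levina–Bickel Estimator

Fix $K\ge2$. Draw $X_0,\dots,X_n\sim Q$ and a uniform $j\in J$ independently. Let $T_1(n)\le T_2(n)\le\cdots$ be the distances from $h_{t,2j-1}(X_0)$ to the other $n$ states. The Levina–Bickel estimate $\hat d_n$ is given by
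$$\frac1{\hat d_n}=\frac1{K-1}\sum_{i<K}\log\frac{T_K(n)}{T_i(n)}.$$
We average reciprocals, following MacKay and Ghahramani (2005). We also average over sample sizes on a logarithmic scale:
$$\frac1{\bar d(N)}=\Big(\sum_{n=K}^N\frac1n\Big)^{-1}\sum_{n=K}^N\frac1n\,\mathbb E\frac1{\hat d_n}.$$

**Corollary 4.2.** Let $\eta=L^{-1/2}$ and fix $0<d'<d$. Let $N,L\to\infty$ with $N\le L^{d'}$, all other parameters being fixed. If $k=M$, then $\bar d(N)\to d$. If $k<M$, then
$$\liminf\bar d(N)\ge d_{\rm emb}-1 .$$

The proof is in Appendix D. Dropping even one expert from the gate thus changes what the estimator measures. Substituting the estimate into $2\beta/d$ would give an exponent set by the width of the model, although the regression problem has not changed.

## 5 Discussion and Limitations

Our results support estimating $d$ from a dense model, as Zoubeirou a Mayaki (2026) does. They also identify a quantity inside the MoE that retains $d$, namely the slope of the routing entropy against $\log\nu$.

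**Limitations and future directions.** We do not analyze gradient training and report no experiments. Assumption 3.2(b) describes continuous tokens and excludes a discrete vocabulary. The constants depend on the width, and the last regime in the table is wide only when $d\log L$ is large compared with $p$. The finer bounds on $\Gamma$ are averages over the middle blocks.

For interacting tokens we place the exponent between $p-1$ and $p$ without determining it. We expect it to be $p$ when $\eta=L^{-1/2}$, because a differing context keeps two nearby states moving.

## 6 Conclusion

A deep random MoE Transformer divides a $d$-manifold into effectively $\big(L\ell k\sqrt{\log(eM/k)}\big)^d$ routing cells. Under the usual depth scaling, it scatters them so thoroughly that the hidden states appear at least $(d_{\rm emb}-1)$-dimensional. The intrinsic dimension can be read from the routing pattern, but the hidden states reveal it only at the scale of a single cell.

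## A Additional Preliminaries

In Appendices A and B, constants depend only on $(A,d,p)$ unless stated otherwise.

### A.1 Notation and elementary bounds

We run the same network on inputs $x,x'$ and mark the second run with primes. Put
$$\Delta_{t,i}=h_{t,i}-h'_{t,i},\qquad \sigma_{t,i}=|\phi_{t,i}-\phi'_{t,i}|.$$
A token *flips* at an MoE sublayer if its two top-$k$ sets differ. Let $\mathcal F_i$ be generated by the inputs and the first $i$ sublayers.

Let $\theta\in[0,\pi)$ be the angle between $u(h)$ and $u(h')$. The differential of $u$ has norm at most $1$, and $|(h,1)\wedge(h',1)|\ge|h-h'|$. Hence
$$\theta\le|h-h'|,\qquad \sin\theta\ge\frac{|h-h'|}{\sqrt{(1+|h|^2)(1+|h'|^2)}}\ge\frac{\min(|h-h'|,1)}{6R^2},\tag{2}$$
where the last inequality holds if $|h|\le R$ and $R\ge1$.

All features satisfy $|\phi_{t,i}|\le C$. Attention logits are bounded, so each $\alpha_{ts}$ is at most $C$ divided by the number of tokens visible to $t$. Differentiating along the segment from $(u_s)$ to $(u'_s)$ gives, at attention sublayers,
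$$\sigma_{t,i}^2\le C\big(|\Delta_{t,i-1}|^2+\operatorname{avg}_s|\Delta_{s,i-1}|^2\big),\tag{3}$$
where the average is over the visible tokens.

### A.2 One MoE sublayer

For $k<M$, let $\operatorname{gap}(z)$ be the difference between the $k$-th and $(k+1)$-th largest entries of $z$. The next lemma is in the spirit of Gaussian perimeter bounds (Nazarov, 2003).

**Lemma A.1.** Let $z=\mu+\xi$ with $\mu\in\mathbb R^M$ and $\xi\sim N(0,I_M)$, and let $\gamma>0$. Then $\mathbb P(\operatorname{gap}(z)\le\gamma)\le2\tau\gamma$. If $\mu=0$ and $k\le M/2$, then also $\mathbb P(\operatorname{gap}(z)\le\gamma)\ge1-e^{-c\tau\gamma}$.

*Proof.* Up to ties, $S$ is the top set with gap above $\gamma$ exactly when $S=\mathrm{Top}(z-\gamma\mathbf 1_S)$. Shifting the Gaussian mean and summing over $S$ gives
$$\mathbb P(\operatorname{gap}(z)>\gamma)=\mathbb E\,e^{-\gamma Y-k\gamma^2/2},\qquad Y=\sum_{m\in\mathrm{Top}(z)}\xi_m .$$
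The variable $Y$ is at most a maximum of $\binom Mk$ centered Gaussians of variance $k$, so $\mathbb EY\le\sqrt2\,\tau$. By Jensen's inequality, $\mathbb P(\operatorname{gap}\le\gamma)\le\sqrt2\,\tau\gamma+k\gamma^2/2$. This proves the first claim for $\gamma\le1$, and it is trivial for $\gamma>1$.

If $\mu=0$, then $Y=\max_{|S|=k}\sum_{m\in S}\xi_m$ is $\sqrt k$-Lipschitz. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives $\mathbb Ee^{-\gamma Y}\le e^{-\gamma\mathbb EY+k\gamma^2/2}$. Taking the maximum in each of $k$ disjoint groups of size $\lfloor M/k\rfloor\ge2$ shows that $\mathbb EY\ge c\tau$. ∎

**Lemma A.2.** Apply one MoE sublayer to fixed unit vectors $u,u'$ at angle $\theta<\pi$. Let $z,z'$ be their logits and $\sigma$ the distance between their features.

(a) $\mathbb P(\text{flip})\le C\tau\theta$.

(b) $\mathbb E[\sigma^2;\text{no flip}]\le4A^2\theta^2$. With (a), this gives $\mathbb E\sigma^2\le C\tau\theta$.

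(c) If $k<M$ and $0<\gamma\le\sin\theta$, there is an event $\mathcal E$ determined by the router that implies a flip and satisfies $\mathbb P(\mathcal E\mid z)=c_0\mathbf 1\{\operatorname{gap}(z)\le\gamma\}$. Here $c_0>0$ is absolute.

(d) If $k<M$, then $\mathbb P(\sigma\ge c')\ge c'\sin\theta$ for some $c'=c'(A,k,M)>0$.

*Proof.* Write $z'=z\cos\theta+\xi\sin\theta$, with $\xi$ standard Gaussian and independent of $z$. Let $a,b$ be the indices ranked $k$ and $k+1$ by $z$.

(a) There are no flips if $k=M$. Otherwise, first take a small angle $\varepsilon$. A flip requires either $\operatorname{gap}(z)\le|\xi_a-\xi_b|\tan\varepsilon$, or three entries of $z$ within $2\|\xi\|_\infty\tan\varepsilon$ of one another. These events have probabilities at most $C\tau\varepsilon$ and $O_M(\varepsilon^2)$. Divide the arc from $u$ to $u'$ into pieces of length $\varepsilon$, take a union bound, and let $\varepsilon\to0$.

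(b) The vectors $\bar z=(z+z')/2$ and $w=(z-z')/2$ are independent, and the entries of $w$ are centered Gaussians of variance $v\le\theta^2/4$. Let $\bar g$ and $g^\pm$ be the softmaxes of $\bar z$ and $\bar z\pm w$, all restricted to $\mathrm{Top}(\bar z)$. If there is no flip, the two gates are $g^+$ and $g^-$. Pinsker's inequality gives
$$\|g^\pm-\bar g\|_1^2\le2\Big(\log\sum_m\bar g_me^{\pm w_m}\mp\sum_m\bar g_mw_m\Big).$$
By Jensen's inequality the right side has mean at most $v$, so $\mathbb E\|g^+-g^-\|_1^2\le\theta^2$. Without a flip, $\sigma\le A\theta+A\|g^+-g^-\|_1$.

(c) Take $\mathcal E=\{\operatorname{gap}(z)\le\gamma,\ \xi_b-\xi_a>1\}$. On this event $z'_a-z'_b<\gamma-\sin\theta\le0$, so the top set changes.

(d) Take $\gamma=\sin\theta$. The set of $z\in[-3,3]^M$ with $\operatorname{gap}(z)\le\gamma$ has Gaussian measure at least $c(M)\gamma$. If $z$ lies in this set and $\mathcal E$ occurs, some expert $m$ has gate at least $e^{-6}/k$ at $u$ and zero at $u'$. The experts are independent of the router, so $|e_m(u)|\ge1/A$ with conditional probability at least $1/A$. ∎

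### A.3 Propagation through depth

Given $\mathcal F_{i-1}$ and all parameters of sublayer $i$ except $V_i$,
$$\Delta_{t,i}-\Delta_{t,i-1}\sim N(0,\eta^2\sigma_{t,i}^2I_p).\tag{4}$$
Hence $f(\Delta_{t,i})$ is a supermartingale for every nonnegative superharmonic $f$. The same holds for $f(h_{t,i}-h_{t',i})$, because all tokens share $V_i$. We use $f(y)=1/|y|$ and
$$\psi_s(y)=\Big(1+\frac{|y|^2}{s^2}\Big)^{-\frac{p-2}2},\qquad-\nabla^2\psi_s(y)=\frac{p(p-2)}{s^2}\Big(1+\frac{|y|^2}{s^2}\Big)^{-\frac{p+2}2}.\tag{5}$$
Each coordinate of $h_{t,i}$ is a martingale with conditionally Gaussian increments of total variance at most $C\eta^2L\le C$. Therefore
$$\mathbb E|h_{t,i}|^2\le C,\qquad\mathbb P\big(\max_i|h_{t,i}|>R\big)\le Ce^{-cR^2}.\tag{6}$$

**Lemma A.3.** Fix $x,x'$ at distance $\delta$.

(a) $\mathbb E[|\Delta_{t,i}|^2;\text{no token flips up to sublayer }i]\le C\delta^2$, and $\mathbb P(\pi(x)\ne\pi(x'))\le C\nu\delta$.

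(b) $\mathbb E|\Delta_{t,i}|^2\le C'(\delta^2+\rho^2)$, where $C'$ may also depend on $k$ and $M$.

*Proof.* (a) Let $m_i$ be the maximum over $t$ of the restricted second moment. Whether a flip occurs at sublayer $i$ does not depend on $V_i$. So (2), (3), (4) and Lemma A.2(b) give $m_i\le(1+C\eta^2)m_{i-1}$, and hence $m_i\le C\delta^2$. By Lemma A.2(a), the first flip occurs at sublayer $i$ with probability at most $C\ell\tau\sqrt{m_{i-1}}$. Sum over $i$.

(b) The unrestricted maximum satisfies $m_i\le m_{i-1}+C\eta^2(m_{i-1}+\tau\sqrt{m_{i-1}})$. Since $\sqrt m\le(m+\rho^2)/\rho$ and $\eta^2/\rho=1/L$, we get $m_i+\rho^2\le(1+C\tau/L)(m_{i-1}+\rho^2)$. Iterate. ∎

## B Proof of Theorem 3.3

**Step 1: cells are not too small.** Let $s\le1$. By Lemma A.3(a), the expected $Q$-fraction of $B(x,s)$ whose pattern differs from $\pi(x)$ is at most $C\nu s$. Markov's inequality gives $\mathbb P(q(x)<s^d/(2A))\le2C\nu s$. For $\lambda\ge2A$, take $s=(2A/\lambda)^{1/d}/\nu$ to get
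$$\mathbb P\big(q(x)<\lambda^{-1}\nu^{-d}\big)\le C\lambda^{-1/d}.$$
Smaller $\lambda$ are covered by enlarging $C$.

**Step 2: most tokens stay in good position.** Fix $1\le R\le L^{1/4}$. Call an index $i$ *regular* if
$$\frac1\ell\sum_t|h_{t,i}|^2\le\frac{R^2}4\qquad\text{and}\qquad\frac1{\ell^2}\sum_{t\ne t'}\frac1{|h_{t,i}-h_{t',i}|}\le R .$$
The first average is a submartingale with bounded mean, and the second is a nonnegative supermartingale starting at most at $A$. Let $G$ be the event that all indices are regular. The maximal inequalities give $\mathbb P(G^c)\le C/R$. This event involves only the run on $x$.

Now fix $x'$ at distance $\delta$ from $x$, and $s\in(0,1]$. Call $i$ *separated* if at most $\ell/4$ tokens have $|\Delta_{t,i}|\le s$. The supermartingale $\ell^{-1}\sum_t\psi_s(\Delta_{t,i})$ starts at most at $(As/\delta)^{p-2}$. It exceeds a positive constant at any index that is not separated. So all indices are separated except with probability $C(s/\delta)^{p-2}$.

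**Step 3: flips add up across tokens.** Condition on $\mathcal F_{2j-1}$, and suppose that $2j-1$ is regular and separated. At least $\ell/2$ tokens then satisfy $|h_t|\le R$ and $|\Delta_t|>s$. Put
$$\gamma=\min\Big\{\frac s{6R^2},\ \frac1{\ell\tau R^3}\Big\}.$$
By (2), Lemma A.2(c) supplies an event $\mathcal E_t$ for each of these tokens. Lemma A.1 gives $c\tau\gamma\le\mathbb P(\mathcal E_t)\le2\tau\gamma$.

Take two such tokens whose normalized states make an angle $\theta$. Given the logits of $t$, those of $t'$ are independent Gaussians of variance $\sin^2\theta$. Lemma A.1 allows arbitrary means, so with (2) it gives
$$\mathbb P(\mathcal E_t\cap\mathcal E_{t'})\le2\tau\gamma\cdot\frac{2\tau\gamma}{\sin\theta}\le\frac{8R^2\tau^2\gamma^2}{|h_t-h_{t'}|}.$$
Thus $Z=\sum_t\mathbf 1_{\mathcal E_t}$ satisfies
$$\mathbb EZ\ge c\ell\tau\gamma,\qquad \mathbb EZ^2\le2\ell\tau\gamma+8R^3(\ell\tau\gamma)^2\le10\,\ell\tau\gamma.$$
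Some token therefore flips in block $j$ with conditional probability at least $(\mathbb EZ)^2/\mathbb EZ^2\ge c\ell\tau\gamma$.

**Step 4: cells are not too large.** Conditioning successively on the $L$ blocks, we obtain
$$\mathbb P\big(\pi(x)=\pi(x'),\,G\big)\le C(s/\delta)^{p-2}+e^{-c\nu s/R^2}+e^{-cL/R^3}.$$
Put $w=\nu\delta/R^2$. If $w\ge1$, choose $s=\delta w^{-3/4}$, so that $\nu s/R^2=w^{1/4}$. Since $p-2\ge2d$, in all cases the probability is at most $C\min(1,w^{-3d/2})+e^{-cL^{1/4}}$. Integrate over $x'$, using Assumption 3.2(a) and $\nu\le L^A$:
$$\mathbb E[q(x);G]\le C(R^2/\nu)^d+e^{-cL^{1/4}}\le C'R^{2d}\nu^{-d}.$$
Hence $\mathbb P(q(x)>\lambda\nu^{-d})\le C/R+CR^{2d}/\lambda$.

This event is empty if $\lambda>\nu^d$. Otherwise $R=\lambda^{1/(4dA)}$ lies in $[1,L^{1/4}]$ and gives the bound $C\lambda^{-c}$. Finally, integrating both tails gives $\mathbb E|\log(\nu^dq(x))|\le C$. Averaging over $x$ proves the entropy formula. ∎

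## C Proof of Theorem 3.5

From now on, constants may also depend on $\ell,k,M$. The inputs are $X,X'$, and we drop the token index.

### C.1 Part (i) and the lower bound in (ii)

We have $\mathbb P(|\Delta_0|\le s)\le Cs^d$ for every $s>0$. Since $d<p-2$, summing over dyadic shells and applying the maximal inequality gives
$$\mathbb E\psi_s(\Delta_0)\le Cs^d,\qquad\mathbb P\big(\min_i|\Delta_i|\le s\big)\le Cs^d.\tag{7}$$
Thus $\Gamma(r)\le Cr^d$ for all $r$.

Suppose that $r\le1/L$, or that $k=M$ and $r\le1$. If $|X-X'|\le cr$ with $c$ small, Lemma A.3(a) gives $|\Delta_i|\le r$ with probability at least $1/2$. So $\Gamma(r)\ge cr^d$. By monotonicity, $\Gamma(r)\ge cL^{-d}$ for all $r\ge1/L$.

For independent, identically distributed $Y,Y'\in\mathbb R^p$ and $r\le r'$,
$$\mathbb P(|Y-Y'|\le r')\le C(r'/r)^p\,\mathbb P(|Y-Y'|\le r).\tag{8}$$
To see this, tile space by cubes of diameter $r$ with masses $\mu_a$. Each cube is within $r'$ of at most $C(r'/r)^p$ cubes, and $2\mu_a\mu_b\le\mu_a^2+\mu_b^2$. The left side is therefore at most $C(r'/r)^p\sum_a\mu_a^2$. We apply (8) conditionally on the weights.

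For $\rho\le r\le1$, Lemma A.3(b) gives $\mathbb P(|\Delta_i|\le Cr)\ge cr^d$. By (8), at every index $i$,
$$\mathbb P(|\Delta_i|\le r)\ge\begin{cases}c\,r^d,&\rho\le r\le1,\\ c\,\rho^d(r/\rho)^p,&r\le\rho.\end{cases}\tag{9}$$
This proves (i) and the lower bound in (ii).

### C.2 Occupation and escape

Assume $k<M$ and fix $r\in[1/L,\rho]$. Then $1/L\le\eta\le\rho$, and (1) holds. Set
$$R^2=C_1\log(2/r),\qquad\Lambda=C_2\log^2(2/r),\qquad b=\rho/\Lambda .$$
Let $\zeta$ be the first index with $|h_i|>R$, or $\infty$ if there is none. By (6), we can choose $C_1$ so that $R\ge1$ and $\mathbb P(\zeta<\infty)\le r^{2p}/2$. The constant $C_2$ will be taken large. The constants $C,c$ displayed alongside $\Lambda$ below do not depend on it.

**Lemma C.1 (Occupation).** Let $0<s\le1$ and let $S$ be a stopping time. On $\{S\le2L\}$,
$$\mathbb E\big[\#\{j:S\le2j-1<\zeta,\ s/2<|\Delta_{2j-1}|\le s\}\mid\mathcal F_S\big]\le CR^2\Big(\frac s{\eta^2}+\frac1s\Big)\psi_s(\Delta_S).$$

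*Proof.* Let $\xi\sim N(0,I_p)$, $|y|\le s$ and $v\ge0$. By (5),
$$\psi_s(y)-\mathbb E\psi_s(y+\sqrt v\,\xi)=\frac12\int_0^v\mathbb E\big[-\nabla^2\psi_s(y+\sqrt{v'}\,\xi)\big]dv'\ge c\min(v/s^2,1).$$
At a counted index, (2) and Lemma A.2(d) give $\sigma_{2j}\ge c$ with conditional probability at least $cs/R^2$. The nonnegative supermartingale $\psi_s(\Delta_i)$ therefore loses at least $c(s/R^2)\min(\eta^2/s^2,1)$ in conditional mean at each counted index. Its total expected loss after $S$ is at most $\psi_s(\Delta_S)$. ∎

**Lemma C.2 (Escape).** Fix a run of $\lfloor L/20\rfloor$ consecutive blocks. If $C_2$ is large, the probability that $\Lambda/L<|\Delta_{2j-1}|<b$ for every $j$ in the run is at most $r^{2p}$.

*Proof.* We may assume that the annulus is nonempty, so $L/\Lambda\ge1$. Cover it by the shells of Lemma C.1 with radii $s=2^{-n}b>\Lambda/L$. For these radii, $\sum_s(s/\eta^2+1/s)\le4L/\Lambda$. From any index, the conditional expected number of later blocks spent in the annulus before $\zeta$ is thus at most $N_0=CR^2L/\Lambda$, where $N_0\ge1$.

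By Markov's inequality, a stretch of $\lceil2N_0\rceil$ blocks is spent entirely in the annulus before $\zeta$ with conditional probability at most $1/2$. The run contains at least $\lfloor c\Lambda/R^2\rfloor$ disjoint such stretches. For large $C_2$, the probability of staying through all of them is at most $r^{2p}/2$. Add $\mathbb P(\zeta<\infty)$. ∎

### C.3 The upper bound in (ii)

First let $r\ge\eta$. Let $S$ be the first index with $|\Delta_i|\ge b$. Discard three events: that $\zeta<\infty$, that $\min_i|\Delta_i|\le\Lambda/L$, and the event of Lemma C.2 for the first $\lfloor L/20\rfloor$ blocks. By (7), their total probability is at most $C(\Lambda/L)^d+2r^{2p}$. On the remaining event, $S$ precedes all the middle blocks.

For $|y|\ge b$ we have $\psi_s(y)\le C(s/b)^{p-2}\psi_b(y)$. Optional stopping and (7) give
$$\mathbb E[\psi_s(\Delta_S);S\le2L]\le C(s/b)^{p-2}\,b^d .$$
Apply Lemma C.1 with $s=2^{-n}r$ for $n\ge0$, and sum. The series converges because $p\ge4$. Since $|J|\ge cL$ and $r\ge\eta$, the remaining event contributes to $\Gamma(r)$ at most
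$$\frac{CR^2}L\,b^{d-p+2}\Big(\frac{r^{p-1}}{\eta^2}+r^{p-3}\Big)\le CR^2\Lambda^{p-2-d}\,\rho^d(r/\rho)^{p-1}.$$
Also $r^{2p}\le\rho^d(r/\rho)^{p-1}$. Altogether, $\Gamma(r)\le C\Lambda^p\Phi(r)$.

If $r<\eta$, use $\Gamma(r)\le\Gamma(\eta)$, inequality (1), and $\log(2/\eta)\le\log(2/r)$. ∎

### C.4 Part (iii)

If $r\ge b$, the lower bound in (ii) is already at least $c\Phi(r)/\Lambda$. If $r\le4\Lambda\eta$, then (1) gives $\Phi(r)\le C\Lambda^{p-1}L^{-d}$, and that lower bound again suffices. So assume $4\Lambda\eta<r<b$.

**Step 1: interpolation.** Realize each $V_i$ as the value at time $1$ of an independent matrix Brownian motion $B_i$. Set
$$\Delta(i-1+s)=\Delta_{i-1}+\eta B_i(s)(\phi_i-\phi_i'),\qquad0\le s\le1,$$
where the features are revealed at the start of each unit interval. This is a continuous martingale whose quadratic covariation is a multiple of $I_p$. By Itô's formula, $|\Delta|^{2-p}$ is a local martingale away from zero.

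**Step 2: reaching the small ball.** Let $i_0=2\min J-1$ and $i_1=i_0+2\lfloor L/20\rfloor$. Let $T$ and $T_b$ be the first times from $i_0$ onward at which $|\Delta|\le r/4$ and $|\Delta|\ge b$, respectively. By (9), the event $\{|\Delta_{i_0}|\le b/2\}$ has probability at least $c\rho^d\Lambda^{-p}$.

On this event, either $T=i_0$, or we can stop the bounded martingale
$$(r/4)^{p-2}\big(|\Delta|^{2-p}-b^{2-p}\big)$$
at $T\wedge T_b\wedge i_1$. It starts above $c(r/b)^{p-2}$, stays at most $1$, and vanishes at $T_b$. Since $r/4>\Lambda/L$, Lemma C.2 gives $\mathbb P(T\wedge T_b>i_1)\le r^{2p}$. Therefore
$$\mathbb P(T\le i_1)\ge c\Lambda^{-2}\rho^d(r/\rho)^{p-2}-r^{2p}\ge\frac c2\,\Lambda^{-2}\rho^d(r/\rho)^{p-2}.\tag{10}$$
For the last step, note that $\rho^d(r/\rho)^{p-2}\ge r^{p-2}$ and $r<1/\Lambda$, and take $C_2$ large.

**Step 3: staying in the ball.** Work on $\{T\le i_1\}$. Let $T'$ be the first time after $T$ at which $|\Delta|=r$, and let $n=c_1r/\eta^2$. Because $\ell=1$, (3) and Lemma A.2(b) show that a sublayer starting from $|\Delta|\le r$ has conditional mean $\mathbb E\sigma^2\le Cr$. The sublayer in progress at time $T$ has $\sigma^2\le C$. Conditionally on the past at time $T$,
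$$\mathbb E\big|\Delta(T'\wedge(T+n))-\Delta(T)\big|^2\le C\eta^2(1+nr)\le r^2/4,$$
if we choose first $c_1$ small and then $C_2$ large. Reaching radius $r$ requires a displacement of at least $3r/4$. So $T'>T+n$ with conditional probability at least $5/9$.

For large $C_2$, the assumption $4\Lambda\eta<r<b$ gives $4\le n\le L/20$. The interval $[T,T+n]$ then contains at least $n/4$ odd integers $2j-1$, all with $j\in J$. Combining this with (10) and $n/L=c_1r/\rho$,
$$\Gamma(r)\ge c\,\frac nL\,\mathbb P(T\le i_1)\ge c\Lambda^{-2}\rho^d(r/\rho)^{p-1}.$$
Together with $\Gamma(r)\ge cL^{-d}$, this proves (iii). ∎

## D Proof of Corollary 4.2

Constants may now also depend on $K$. Put $a_i(n)=\mathbb E\log(1/T_i(n))$. By $\Gamma(r)\le Cr^d$ and (6), these numbers are finite, and $|a_i(K-1)|\le C$ for $i<K$.

Delete one of $X_1,\dots,X_n$ uniformly at random. With probability $i/n$ it is among the $i$ nearest states, and then $T_i$ becomes $T_{i+1}$. Hence
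$$a_i(n)-a_i(n-1)=\frac in\,\mathbb E\log\frac{T_{i+1}(n)}{T_i(n)}.$$
Since $\sum_{i<K}\log(T_K/T_i)=\sum_{i<K}i\log(T_{i+1}/T_i)$, the sum over $n$ telescopes:
$$\sum_{n=K}^N\frac1n\,\mathbb E\frac1{\hat d_n}=\frac1{K-1}\sum_{i<K}a_i(N)+O(1).\tag{11}$$
A union bound gives
$$a_i(N)\le a_1(N)\le\int_0^1\min\{1,N\Gamma(r)\}\,\frac{dr}r.\tag{12}$$

**Sparse gate.** Let $k<M$ and $0<\varepsilon<1$. Here $\rho=1$. By Theorem 3.5, the range $r\le1/L$ and the term $L^{-d}$ of $\Phi$ together contribute at most $CNL^{-d}\log^{2p+1}L=o(1)$ to (12). The other term of the upper bound is at most $C_\varepsilon r^{p-1-\varepsilon}$, and it contributes at most $\log N/(p-1-\varepsilon)+O_\varepsilon(1)$. Divide (11) by $\sum_{n=K}^N1/n\sim\log N$, and let $\varepsilon\to0$.

**Dense gate.** Let $k=M$. Then (12) gives $a_i(N)\le(\log N)/d+C$.

For the reverse inequality, let $\delta_K$ be the distance from $X_0$ to its $K$-th nearest input. The open ball of that radius has expected mass at most $K/(N+1)$, so $\mathbb E\delta_K^d\le AK/N$. There are no flips, so Lemma A.3(a), applied to the $K$ nearest inputs, gives
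$$\mathbb E[T_K(N)^2\mid X_0,\dots,X_N]\le CK\delta_K^2.$$
Applying Jensen's inequality twice yields $a_i(N)\ge a_K(N)\ge(\log N)/d-C$. By (11), $\bar d(N)\to d$. ∎
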